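\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\X}{\mathbb X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Echo Loops and Infinite-Horizon Imitation Learning\\ for Vlasov--Poisson Plasmas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when feedback from a few point density sensors can damp an unstable Vlasov--Poisson plasma for all time. Linear stability of the closed loop turns out to be insufficient. Feedback passes signals from low Fourier modes to higher ones, and plasma echoes return them with a gain that grows in time. We prove that, for a generic linearly stabilizing policy, this loop makes the nonlinear Landau damping estimate fail for arbitrarily small analytic perturbations. We then prove that a high-pass filter on the sensors breaks the loop: with it, linear stability implies nonlinear damping at the rate $e^{-c\log^2t}$. Such a policy exists exactly when a rank condition on the sensors holds, and two sensors typically suffice. It can be learned without knowledge of the equilibrium, by one convex regression on finitely many expert-labelled rollouts of finite length.
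\end{abstract}

\section{Introduction}
A kinetic instability is easy to remove if the whole plasma state is known. An external field that cancels the self-consistent one leaves free transport, and the electric field then decays by phase mixing. Xia, Li and Mou~\cite{XLM1,XLM2} proposed to imitate this expert with a policy that sees only the history of a few density sensors. They showed in~\cite{XLM2} that a small behavior cloning error can be amplified exponentially, and that an online imitation loss $\eps^2$ gives a polynomial bound on the field up to times of order $\eps^{-2/9}$.

That guarantee has a finite horizon. It also assumes a small online loss, without saying which sensors make one possible. This leaves the following question.
\begin{quote}
\textit{Which sensors and which policies give Landau damping for all time, and can such a policy be learned from finite data?}
\end{quote}
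One expects a standard answer: make the linearized closed loop stable, and then repeat the proof of nonlinear Landau damping~\cite{MV}. We show that this answer is wrong, and we replace it. We work with linear time-invariant policies and small perturbations. Our contributions are as follows.
\begin{itemize}
\item We identify a nonlinear instability of controlled plasmas, the \emph{echo loop}. For a generic linearly stabilizing policy, arbitrarily small analytic perturbations violate even a polynomial damping estimate (Theorem~\ref{thm:loop}).
\item We show that a linearly stabilizing policy does give nonlinear Landau damping for all time if it reads the sensors through a high-pass filter of sufficient order (Theorem~\ref{thm:damping}).
\item We give a necessary and sufficient condition on the sensor positions for a damping policy to exist. Whenever it holds, a convex imitation problem finds such a policy from one finite rollout per actuator (Theorem~\ref{thm:learn}).
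\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the closed loop. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\subsection{Related work}\label{sec:related}

\paragraph{Control of plasma instabilities.}
Controllability by external fields is studied in~\cite{GHK}, and stabilizing fields are designed from the linearized equation in~\cite{ELMY}. Lu, Wang and Calder~\cite{LWC} prove a nonlinear dissipation estimate for a cancellation law that uses the full state. Yoo and Hu~\cite{YH} compute instantaneous controls by optimization. The closest works are~\cite{XLM1,XLM2}, which treat point sensors on finite horizons. The linear tools used below are classical: the Hautus test~\cite{Hautus}, B\'ezout identities~\cite{Vid}, and high-pass or washout filters~\cite{HLA}. What is new is the role of the filter in the nonlinear problem.

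\paragraph{Landau damping and echoes.}
Without control, Penrose stability implies nonlinear damping for small analytic or Gevrey data~\cite{MV,BMM,GNR}. Plasma echoes~\cite{GOM} obstruct the corresponding estimates at lower regularity~\cite{Bed,Zil,Luo}. Each of those echo chains runs from high modes to low modes and then stops, so analyticity defeats it. The loop found here never stops. In its simplest form it is an equation with proportional delay, of the type studied in~\cite{KM}. Our Volterra formulation and time-dependent analytic norms follow~\cite{BMM,GNR}, except that our radius of analyticity tends to zero.

\paragraph{Imitation learning.}
DAgger~\cite{RGB} queries the expert on the learner's trajectories, and DART~\cite{DART} queries it on perturbed expert trajectories. Exponential error compounding for offline imitation with continuous actions is established in~\cite{SPJ}. Our algorithm collects data in the manner of DART.

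\section{Preliminaries: Vlasov--Poisson System and Feedback Policies}\label{sec:prelim}

\subsection{Vlasov--Poisson equations}
After rescaling $x$ and $v$, we may take $x\in\R/2\pi\mathbb Z$. The system is
\begin{equation}\label{eq:vp}
\partial_tf+v\partial_xf-F\partial_vf=0,\qquad F=E+H,\qquad \partial_xE=1-\rho,\qquad f(0)=\mu(v)+h(x,v),
\end{equation}
where $\rho=\int f\,dv$, the field $E$ has zero mean, and $H$ is the control. The expert plays $H=-E$. Thus the total force $F$ is also the online imitation error of~\cite{XLM2}.

Write $\jb{t}=1+|t|$. Let $E_k(t)$ denote Fourier coefficients in $x$, and set $h_k(\eta)=\frac1{2\pi}\iint he^{-ikx-i\eta v}dx\,dv$ and $\hat\mu(\eta)=\int\mu e^{-i\eta v}dv$. Fix $\lambda_0>0$ and $\theta_0\in(0,1)$. Let $\X$ be the space of real $h$ such that each $h_k$ is holomorphic on $\mathcal U=\{|\Im\eta|<\theta_0\jb{\Re\eta}\}$ and
\[
\|h\|_\X=\sum_k\sup_{\eta\in\mathcal U}e^{\lambda_0(|k|+|\eta|)}|h_k(\eta)|<\infty .
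\]
It contains all products of trigonometric polynomials in $x$ with Gaussian mixtures in $v$. Perturbations are taken in the subspace $\X_0$ of functions with zero mass.

A tilde denotes the Laplace transform in time, and $*$ denotes convolution in time. The dispersion function of mode $k\neq0$ is $D_k(z)=1+\wt m_k(z)$, where $m_k(t)=t\hat\mu(kt)$.

\begin{assumption}[Equilibrium]\label{ass}
The equilibrium $\mu\in\X$ is a probability density. The integer $K\ge2$ is such that $D_k(z)\ne0$ for $|k|>K$ and $\Re z\ge0$. Moreover $D_k(0)\ne0$ for all $k$ in $\K=\{k:1\le|k|\le K\}$.
\end{assumption}
This is assumed throughout. The condition on high modes holds for every large $K$. The modes in $\K$ may be unstable, and only a root exactly at $z=0$ is excluded. Superscripts $\lo$ and $\hi$ denote the modes in $\K$ and the modes $|k|>K$.

\paragraph{Phase mixing.}
The profile $g(t,x,v)=f(t,x+tv,v)-\mu(v)$ solves
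\begin{equation}\label{eq:g}
g=h+\cT(F,\mu+g),\qquad \cT_k(F,g)(t,\eta)=\sum_{\ell\ne0}\int_0^ti(\eta-ks)F_\ell(s)g_{k-\ell}(s,\eta-\ell s)\,ds .
\end{equation}
Since $E_k(t)=\frac ikg_k(t,kt)$, we obtain $E_k=S_k-m_k*F_k$, where $S=S^0h+\cN(F,g)$ and
\begin{equation}\label{eq:S}
(S^0h)_k(t)=\tfrac ik h_k(kt),\qquad \cN_k(F,g)(t)=-\sum_{\ell\ne0}\int_0^t(t-s)F_\ell(s)g_{k-\ell}(s,kt-\ell s)\,ds .
\end{equation}
Echoes are the contributions to $\cN_k$ from times with $\ell s\approx kt$.

\subsection{Policies and the closed loop}
Sensors at $x_1,\dots,x_N$ report $y(t)=(\rho(t,x_j)-1)_{j\le N}$. Equivalently,
\[
y=\sum_{k\ne0}\mathbf o_kE_k,\qquad \mathbf o_k=-ik\,(e^{ikx_j})_{j\le N}.
\]
The control is a real field with modes in $\K$. A \emph{policy} $\pi=(P,Q)$ computes it from past observations and past actions:
\begin{equation}\label{eq:policy}
H=P*y+Q*H,\qquad P(t)=\mathsf Ce^{\mathsf At}\mathsf B,\quad Q(t)=\mathsf Ce^{\mathsf At}\mathsf B',
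\end{equation}
with $\mathsf A$ a Hurwitz matrix. In other words, $H=\mathsf C\zeta$, where $\zeta\in\R^{n_0}$ solves $\zeta'=\mathsf A\zeta+\mathsf By+\mathsf B'H$ and $\zeta(0)=0$.

We take for granted the standard well-posedness theory in one dimension. For Schwartz data the closed loop has a unique global classical solution, which depends smoothly on the data over bounded time intervals. The same holds when $F^\lo$ is prescribed and $H^\hi=0$.

Let $m$ and $D$ be the diagonal matrices with entries $m_k$ and $D_k$, and let $\mathbf O$ have columns $\mathbf o_k$, for $k\in\K$. Define
\[
\Xi=(I-\wt Q)D+\wt P\,\mathbf O\,\wt m .
\]
We call $\pi$ \emph{linearly stabilizing} if $\det\Xi(z)\neq0$ for $\Re z\ge0$. Substituting $E_k=S_k-m_k*F_k$ and $H=F-E$ shows that~\eqref{eq:policy} is equivalent to
\begin{equation}\label{eq:G}
F=G*S,\qquad \wt G_{\ell k}=\frac{\delta_{\ell k}+\mathbf 1_{\ell\in\K}\,(\Xi^{-1}\wt P\,\mathbf o_k)_\ell}{D_k}.
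\end{equation}
The $\K\times\K$ block of $\wt G$ equals $\Xi^{-1}(I-\wt Q+\wt P\mathbf O)$. For a linearly stabilizing policy, the linearized force $F^\lin=G*S^0h$ therefore decays exponentially (Lemma~\ref{lem:kernel}). We call the entries $G_{\ell k}$ with $|\ell|>|k|$ the \emph{upward cross-talk}.

\section{Theoretical results and algorithms}\label{sec:results}

\subsection{Limitation of linear stabilization}\label{sec:neg}

\paragraph{Setup.}
We consider policies whose upward cross-talk at zero frequency is nondegenerate:
\begin{equation}\label{eq:generic}
|\wt G_{K,K-1}(0)|\ne|\wt G_{K,1-K}(0)| .
\end{equation}
We also use the bounded linear functional
\[
\Lambda(h)=\frac1{2\pi}\int h(x,0)e^{ix}dx+\mu'(0)\int_0^\infty F^\lin_{-1}(t)\,dt .
\]
It is the amplitude at $v=0$ of mode $-1$ of the final linearized profile. It is not identically zero: take for $h_{-1}(\eta)$ a Gaussian centered at a large positive frequency.

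\begin{theorem}[Echo loops destroy the damping estimate]\label{thm:loop}
Let $\pi$ be linearly stabilizing and satisfy~\eqref{eq:generic}. There is an exponent $p$, depending only on $K$, with the following property. For every $M\ge1$ and every $h_*\in\X_0$ with $\Lambda(h_*)\ne0$, there are $\kappa,\eps_0>0$ such that, for $0<\eps<\eps_0$,
\begin{equation}\label{eq:fail}
\sup_{t\ge0}\ \jb t^p\,\|E(t)+H(t)\|_{L^2}>M
\end{equation}
holds for an open and dense set of $h$ in the ball $\{h\in\X_0:\|h-\eps h_*\|_\X<\kappa\eps\}$.
\end{theorem}
The proof is in Appendix~\ref{app:neg}. Density is obtained by adding small Gaussian wave packets of any prescribed width in $v$. If $\mu$ is an even Gaussian mixture and $h_*=\mu\cos x$, the theorem therefore produces positive initial densities.

\begin{remark}[Genericity]
Condition~\eqref{eq:generic} says that a rational function of $(\wt P(0),\wt Q(0))$ is nonzero. Suppose $\sin((K-1)(x_i-x_j))\neq0$ for some pair of sensors, so that $\mathbf o_{K-1}$ and $\mathbf o_{1-K}$ are independent. Then this function does not vanish identically. To see this, take $\wt Q(0)=0$ and a small $\wt P(0)$ whose row $K$ annihilates $\mathbf o_{1-K}$ but not $\mathbf o_{K-1}$. Hence~\eqref{eq:generic} holds for an open set of static gains of full measure.
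\end{remark}

\paragraph{Interpretation.}
For a smooth finite-dimensional system, exponential stability of the linearization implies local exponential stability. By~\cite{MV}, the same principle holds for the field of an uncontrolled plasma with analytic data. Theorem~\ref{thm:loop} shows that it fails under feedback, however weak the cross-talk is. The theorem concerns the decay estimate, and does not assert that the field reaches order one.

\paragraph{Proof sketch.}
The initial perturbation leaves a permanent filament of size $\eps$ in mode $-1$. A force in mode $K$ at time $s$ unmixes this filament and produces an echo in mode $K-1$ at time $rs$, where $r=K/(K-1)$. The gain is of order $\eps s$. The policy reads the echo and feeds part of it back into mode $K$. The echo amplitude thus behaves like a solution of
\[
Z(t)=c\,\eps\,t\,Z(t/r),
\]
which typically grows faster than every power of $t$. We derive a perturbed form of this equation for the difference of two solutions that both violate~\eqref{eq:fail}. We then show that the difference is unbounded, which is a contradiction.

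\subsection{Theoretical guarantees for high-pass policies}\label{sec:pos}
With few sensors, upward cross-talk cannot be removed. Suppose that mode $K$ is unstable and that the vectors $\mathbf o_k$ with $0<|k|<K$ span $\mathbb C^N$. If $G_{Kk}=0$ for all these $k$, then row $K$ of $\Xi^{-1}\wt P$ vanishes, and $\wt G_{KK}=1/D_K$ keeps its unstable pole. It is enough, however, to remove the cross-talk at zero frequency. We call $\pi$ \emph{high-pass} if $\wt P(z)=O(z^K)$ as $z\to0$.

\begin{theorem}[Nonlinear Landau damping for all time]\label{thm:damping}
Let $\pi$ be linearly stabilizing and high-pass. There are $\eps_0,c,C>0$ such that for every $h\in\X_0$ with $\|h\|_\X\le\eps_0$ there is a function $f_\infty$ with
\[
\|E(t)\|_{L^\infty}+\|H(t)\|_{L^\infty}+\|f(t,x+tv,v)-f_\infty\|_{L^2_{x,v}}\le C\|h\|_\X\,e^{-c\log^2(1+t)}
\]
and $\|f(t)-\mu\|_{L^\infty}\le C\|h\|_\X$, for all $t\ge0$.
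\end{theorem}
The proof is in Appendix~\ref{app:pos}. In particular, the online imitation loss over the infinite horizon is at most $C\|h\|_\X^2$.

\paragraph{Proof sketch.}
An echo stretches time. A signal that has circulated until time $t$ therefore varies on a time scale close to $t$, and the filter reduces it by nearly $t^{-K}$. The return from mode $K$ to mode $1$ takes at most $K-1$ echoes, which amplify it by at most $t^{K-1}$. To make this precise, we solve the equation for complex times in a slowly narrowing sector. Cauchy's estimate gives the gain from the filter, and each echo restores the distance to the boundary of the sector.

\subsection{An imitation learning algorithm}\label{sec:alg}
Consider the following rank condition on the sensors:
\begin{equation}\label{eq:hautus}
\text{for every $z$ with $\Re z\ge0$, the vectors $\{\mathbf o_k: D_k(z)=0\}$ are linearly independent.}
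\end{equation}
Let $e_1,\dots,e_{2K}$ be a real orthonormal basis of the control fields. Let $\Pi_n$ be the class of high-pass policies
\[
\wt P(z)=\Big(\frac z{1+z}\Big)^K\sum_{j=1}^n\frac{\Theta_j}{(1+z)^j},\qquad \wt Q(z)=\sum_{j=1}^n\frac{\Theta'_j}{(1+z)^j},
\]
where the matrices $\Theta_j,\Theta_j'$ have entries in $[-n,n]$ in this basis. Given a small $\tau>0$, the algorithm has two steps.
\begin{enumerate}
\item For $i=1,\dots,2K$, start from any $h\in\X_0$ with $\|h\|_\X\le\tau^4$. Run the expert with a short added probe, $H=-E+\tau^2\mathbf 1_{[0,\tau]}(t)e_i$, until time $1/\tau$. Record the observations $y^{(i)}$ and the low modes $H^{(i)}$ and $-E^{(i)}$ of the applied field and of the expert label.
\item Minimize over $\Pi_n$ the convex imitation loss
\[
\widehat{\mathcal L}(\pi)=\tau^{-3}\sum_{i=1}^{2K}\int_0^{1/\tau}\big\|P*y^{(i)}+Q*H^{(i)}+E^{(i)}\big\|_{L^2_x}\,dt .
\]
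\end{enumerate}
The algorithm is not given $\mu$. Without the probes, the data would be $E=S^0h$, which for a given $h$ does not depend on $\mu$.

\begin{theorem}[Sharp sensor condition and horizon-free learning]\label{thm:learn}
\leavevmode
\begin{enumerate}
\item[(a)] If~\eqref{eq:hautus} fails, no policy~\eqref{eq:policy} satisfies $\|E(t)+H(t)\|_{L^2}\le C\|h\|_\X\jb t^{-2}$ for all small $h$ and all $t$.
\item[(b)] If~\eqref{eq:hautus} holds, then $\min_{\Pi_n}\widehat{\mathcal L}<\frac12$ for all large $n$ and all $\tau\le\tau_*(n)$. Every $\pi\in\Pi_n$ with $\widehat{\mathcal L}(\pi)\le\frac12$ then satisfies the conclusion of Theorem~\ref{thm:damping}.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:learn}. The training loss only has to fall below a fixed constant.

\begin{remark}[How many sensors]
If different values of $|k|$ share no root in $\Re z\ge0$, then two sensors with $(x_1-x_2)/\pi$ irrational satisfy~\eqref{eq:hautus}, however many modes are unstable. One sensor suffices if $k$ and $-k$ share no such root either. For an even unstable $\mu$ we have $D_k=D_{-k}$, so two are necessary.

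Placement also matters. Four equally spaced sensors make $\mathbf o_2$ and $\mathbf o_{-2}$ parallel, so they violate~\eqref{eq:hautus} when $\mu$ is even and mode $2$ is unstable. This is the case in the two-stream experiment of~\cite{XLM2}. In its units the second wave number is $0.4$, and numerically $\int\mu'(v)v^{-1}dv\approx0.27>0.4^2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Within the class~\eqref{eq:policy}, damping for all time is possible exactly under the rank condition~\eqref{eq:hautus}, and a damping policy can be learned from finitely many rollouts. Generic linear stabilization does not achieve it, because feedback and echoes form a loop.

Several questions remain. Our results concern small perturbations and noiseless sensors, and $\X$ is smaller than the analytic class of~\cite{XLM2}. The exponent that we obtain in Theorem~\ref{thm:loop} is large, $p=720K+54$, and we do not describe how the loop saturates. We have not shown that the filter order or the rate in Theorem~\ref{thm:damping} is optimal. Finally, Theorem~\ref{thm:learn} does not address convergence of the DAgger iteration itself.

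\appendix

\section{Estimates used in all proofs}\label{app:common}

\subsection{The closed-loop kernel}
\begin{lemma}\label{lem:kernel}
Let $\pi$ be linearly stabilizing. There are $\theta_1,c_*>0$ such that, apart from a Dirac mass on the diagonal, $G_{\ell k}(t)$ is holomorphic for $|\arg t|<2\theta_1$. It is bounded there by $C|k|e^{-c_*|t|}$ if $\ell\in\K$, and by $C\delta_{\ell k}e^{-c_*|kt|}$ if $|\ell|>K$. The kernel of $\Xi^{-1}-I$ also decays exponentially.
\end{lemma}
\begin{proof}
Each of $\Xi$ and $D_k$ has the form $I+\wt{\mathsf k}$, with $\mathsf k$ holomorphic and exponentially decaying in a sector. Its resolvent $\mathsf r=-\mathsf k-\mathsf k*\mathsf r$ is a locally uniformly convergent Neumann series, hence holomorphic. The Paley--Wiener theorem~\cite[Ch.~2]{GLS} states that $\mathsf r\in L^1(\R_+)$ if $\mathsf k\in L^1(\R_+)$ and $\det(I+\wt{\mathsf k})\neq0$ on $\Re z\ge0$.

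The kernel $e^{i\theta+ct}\mathsf k(e^{i\theta}t)$ depends continuously in $L^1$ on small $(\theta,c)$, and invertibility in a Banach algebra is an open condition. So $e^{c|t|}\mathsf r$ is integrable on nearby rays, uniformly. The resolvent equation then gives a pointwise bound. This treats $\Xi$ and any finite number of modes $|k|>K$.

For large $|k|$, the function $e^{\lambda_0|kt|/2}m_k(t)$ is uniformly bounded and has $L^1$ norm $O(k^{-2})$ on these rays, so the Neumann series gives the bound directly. Now use~\eqref{eq:G} and the formula for the $\K\times\K$ block.
\end{proof}
We decrease $\theta_1$ and $c_*$ so that $\tan2\theta_1<\theta_0$ and $c_*<\lambda_0$.

\subsection{Weights}
For parameters $\sigma\ge40$, $\beta\in[0,1]$ and $0<\nu\le c_*/(2\sigma)$, put
\[
b(t)=\sigma\log(1+\nu\jb t)+\beta\log^2(1+\nu\jb t),\qquad \lambda(t)=b(t)/\jb t .
\]
\begin{lemma}\label{lem:weights}
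For $0\le s\le t$ and integers $k\ne0$ and $\ell$, the following hold.
\begin{enumerate}
\item[(W1)] $b'\le\lambda\le\sigma\nu$, \ $-\lambda'(t)\ge c\jb t^{-2}$, \ and $e^{b(t)}\ge c\jb t^\sigma$.
\item[(W2)] If $t$ exceeds a fixed constant and $t-s\ge t/(4|k|)$, then $(\lambda(s)-\lambda(t))|k|\jb t\ge5\log\jb t$.
\item[(W3)] For each $A>0$, \ $(\jb te^{b(t)})^A\le C_A(\jb se^{b(s)})^Ae^{\lambda(s)(t-s)/4}$.
\item[(W4)] $\max\{|\ell|,K+1\}\,b(s)+\lambda(s)|kt-\ell s|\ge(K+1)\,b(t/(K+1))-C$.
\end{enumerate}
\end{lemma}
\begin{proof}
As a function of $\jb t$, $b$ is increasing and strictly concave, and vanishes at $0$. Hence $-\jb t^2\lambda'=b-\jb tb'$ is positive and increasing, which gives (W1).

For large $t$ we have $-\lambda'\ge\frac34\sigma\jb t^{-2}\log\jb t$ on $[3t/4,t]$. Integrating over $[t-t/(4|k|),t]$ gives (W2), since $3\sigma/16>5$.

The function $\log\jb t+b(t)$ is concave and $o(t)$, and its derivative is $o(\lambda(t))$. This gives (W3).

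The left side of (W4) is at least $\max\{(K+1)b(s),\lambda(s)t\}$. Use the first term if $s\ge t/(K+1)$, and the second otherwise.
\end{proof}

\subsection{Bilinear estimates}
Let $A_t(k,\eta)=\jb\eta^3e^{\lambda(t)(|k|+|\eta|)}$ and $B_t(k)=\jb t^3A_t(k,kt)=\jb t^3\jb{kt}^3e^{|k|b(t)}$. For profiles and for fields, respectively, define
\[
\|g\|=\sum_k\sup_{t,\eta}A_t(k,\eta)|g_k(t,\eta)|,\qquad \|F\|=\sum_{k\ne0}\sup_tB_t(k)|F_k(t)| .
\]
Time may be restricted to an interval. In that case all time integrals start at its left endpoint.

\begin{lemma}\label{lem:bilinear}
Uniformly over time intervals, $\|\cT(F,g)\|+\|\cN(F,g)\|\le C\|F\|\,\|g\|$.
\end{lemma}
\begin{proof}
It suffices to bound each pair $(k,\ell)$ uniformly. Put $\xi=|k|+|\eta|$. The weight $A_s$ is submultiplicative and $|\eta-ks|\le\jb s\xi$. So the bound for $\cT$ reduces to
\[
\int_0^t\jb s^{-2}\xi e^{-(\lambda(s)-\lambda(t))\xi}ds\le C\int_0^t|\lambda'(s)|\xi e^{-(\lambda(s)-\lambda(t))\xi}ds\le C .
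\]
For $\cN$, we use $\jb{kt}^3\le C\jb{\ell s}^3+C\jb{kt-\ell s}^3$. It remains to bound
\[
\int_0^t(t-s)\frac{\jb t^3}{\jb s^3}\big(\jb{\ell s}^{-3}+\jb{kt-\ell s}^{-3}\big)e^{-(\lambda(s)-\lambda(t))|k|\jb t}ds .
\]
We may assume that $t$ is large. Where $t-s\ge t/(4|k|)$, apply (W2). Elsewhere $s\ge3t/4$, and $|kt-\ell s|\ge s-|k|(t-s)\ge t/2$ if $\ell\neq k$. Thus both $|\ell s|$ and $|kt-\ell s|$ are at least $t-s$, for every $\ell\ne0$. The integrand is then at most $C\jb{t-s}^{-2}$.
\end{proof}

We record three consequences. First, by (W1) and Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:easy}
\|h\|+\|S^0h\|+\|F^\lin\|\le C\|h\|_\X,\qquad \|(G*S)^\hi\|\le C\|S^\hi\| .
\end{equation}
Second, for small $\|F\|$ and $\|h\|$, equation~\eqref{eq:g} has a unique solution $g[F]$. It is Lipschitz in $F$, and $\|g[F]\|\le C(\|h\|+\|F\|)$. Third, for real $F$, this $g[F]$ is an $H^1$ solution of a transport equation whose force is smooth in $x$, so it is the solution given by characteristics. Hence a real fixed point of
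\begin{equation}\label{eq:fixed}
F\mapsto F^\lin+G*\cN(F,g[F])
\end{equation}
is the force of the classical closed-loop solution. The map~\eqref{eq:fixed} preserves real fields.

\section{Proof of results in Section~\ref{sec:neg}}\label{app:neg}

\subsection{Proof of Theorem~\ref{thm:loop}}
Take $\beta=0$ and $\nu=c_*/160$. Norms use $\sigma=40$, so that $e^{b(t)}\asymp\jb t^{40}$. The \emph{strong} norms use $\sigma=80$, and so have radius $2\lambda(t)$. Put
\[
p_0=80K+6,\qquad p=9p_0,\qquad r=K/(K-1).
\]
Let $\kappa\le1$. Call a point of the ball in the theorem \emph{tame} if~\eqref{eq:fail} fails for it. The tame set is relatively closed, by continuous dependence. We must show that it has empty interior.

The linearized profile is $g^\lin=h+\cT(F^\lin,\mu)$. For the datum $h_*$, its mode $-1$ converges exponentially fast in time, in the norm $\sup_\eta\jb\eta^3|\cdot|$, to
\[
\Gamma(\eta)=(h_*)_{-1}(\eta)+\int_0^\infty i(\eta+s)\hat\mu(\eta+s)F^\lin_{-1}(s)\,ds .
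\]
This is a Schwartz function, and $\int\Gamma=2\pi\Lambda(h_*)\ne0$.

\begin{lemma}[Tame solutions are nearly linear]\label{lem:tame}
If $\eps\le\eps_0(M)$ and $h$ is tame, then $\|F-F^\lin\|+\|g-g^\lin\|\le C\eps^{7/4}$ on $[0,\infty)$ in the strong norms. In particular $\|F\|+\|g\|\le C\eps$. The constants do not depend on $M$.
\end{lemma}

Fix a tame $h$ and a width $v_0>0$. A \emph{packet} is a finite real combination of functions $\cos(kx+\xi v+\vartheta)e^{-v^2/v_0^2}$. Given a packet $\phi$ and $a\ne0$, a superscript $a$ refers to the solution with datum $h+a\phi$. A dot denotes the difference quotient, so $\dot F=(F^a-F)/a$, and likewise for $g$, $S$ and $\zeta$.

A real profile $\gamma$ is \emph{band-limited} if it has finitely many modes and each $\gamma_k$ lies in $C_c(\R)$. Write $|\gamma|_t=\sum_k\sup_\eta A_t(k,\eta)|\gamma_k(\eta)|$.

\begin{lemma}[Planting a late pulse]\label{lem:plant}
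Let $T\geq1$. Every $(n_0+2)$-dimensional space of band-limited profiles contains some $\gamma^*\ne0$ with the following property. For each $\delta'>0$ there is a packet $\phi\in\X_0$ such that
\begin{equation}\label{eq:plant}
|\dot g(T)-\gamma^*|_T+|\dot\zeta(T)|\le\delta'
\end{equation}
for all sufficiently small $a\ne0$ for which $h+a\phi$ is tame.
\end{lemma}

Let $q$ be a large parameter, and let $T$ be much larger than $q$. We apply the lemma to the profiles whose only nonzero modes are
\[
\gamma_{K-1}(\eta)=\overline{\gamma_{1-K}(-\eta)}=-i(K-1)\,\chi\Big(\frac\eta{K-1}\Big),\qquad \chi(t)=\chi_0\Big(\frac{t-T}q\Big).
\]
Here $\chi_0$ ranges over a fixed $(n_0+2)$-dimensional space of real functions in $C_c^\infty(0,1)$. By rescaling $\phi$, we normalize $\gamma^*$ so that $\sup|\chi|=1$. Note that $(S^0\gamma^*)_{K-1}=\chi$.

Suppose that $h+a\phi$ is tame and that~\eqref{eq:plant} holds. We restart the equations at time $T$, and extend all dotted quantities by zero to $t<T$. Fix a smooth cutoff $\varphi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Define
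\[
J(t)=-\frac{r-1}{r^2}\,\Gamma((K-1)t)\,\varphi(t/q),\qquad (\mathcal Du)(t)=t\,u(t/r).
\]
The echo signal $Z$, the remainder $R$ and the envelope $U$ are
\begin{equation}\label{eq:Z}
\begin{gathered}
Z=\chi+\eps\,J*\mathcal D\dot F_K,\qquad U(t)=1+\sup_{T\le s\le t}\max_{\ell\in\K}|\dot F_\ell(s)|,\\
R_\ell=\dot F_\ell-G_{\ell,K-1}*Z-G_{\ell,1-K}*\overline Z\quad(\ell\in\K).
\end{gathered}
\end{equation}
The function $Z$ is smooth and vanishes for $t\le T$.

We measure the $n$th passage through the loop with its own weight. The function $\Psi(t)=t^{1/2}\exp\big(\frac{\log^2t}{2\log r}\big)$ satisfies $\Psi(t)=t\Psi(t/r)$. For $n\ge-1$ let $\tau_n=r^nT$ and
\[
\Omega_n(t)=\begin{cases}\Psi(t),&t\ge\tau_n,\\ \Psi(\tau_n)(t/\tau_n)^q,&t\le\tau_n,\end{cases}
\qquad \|u\|_n=\sup_{t\ge T}\frac{|u(t)|}{\Omega_n(t)} .
\]
For $T$ large and $s\ge T$, direct computation gives
\begin{align}
&q\le s\,\Omega_n'(s)/\Omega_n(s)\le C\log s,\label{eq:O1}\\
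&rs\,\Omega_n(s)=\min\{1,s/\tau_n\}\,\Omega_{n+1}(rs),\label{eq:O2}\\
&\Omega_{n+1}(s)=r^{-q}\tau_{n+1}\,\Omega_n(s)\quad\text{if }s\le\tau_n .\label{eq:O3}
\end{align}
In particular $\|\mathcal Du\|_{n+1}\le\|u\|_n$, and $\Omega_n$ changes by a factor of at most $2$ within distance $s^{2/3}$ of $s$. Also $\|\cdot\|_{-1}=\|\cdot\|_0$.

\begin{lemma}[Reduction to the loop]\label{lem:reduce}
Let $\delta>0$. Choose, in this order, $q$ large, $\kappa$ and $\eps$ small, $T$ large, and $\delta'$ small. Then
\begin{equation}\label{eq:R}
\|R\|_{n+1}\le\delta\big(\|U\|_{n+1}+\eps\|U\|_n\big)\qquad\text{for all }n\ge-1 .
\end{equation}
\end{lemma}

\begin{lemma}[Growth along the loop]\label{lem:grow}
There is $\delta>0$, depending only on $\mu$, $\pi$, the sensors and $h_*$, with the following property. If~\eqref{eq:R} holds, $q\ge1/\delta$, $\eps\le\delta$, and $T$ is large in terms of $q$ and $\eps$, then $U$ is unbounded.
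\end{lemma}

Choose the parameters as in these two lemmas. Since $h$ and $h+a\phi$ are both tame, $U\le1+CM/|a|$. This contradicts Lemma~\ref{lem:grow}. Hence $h+a\phi$ is not tame for any small $a\neq0$, and the theorem follows. \qed

\subsection{Proof of Lemma~\ref{lem:tame}}
We use the strong norms, for which $B_t(k)\le C\jb t^{p_0}$ when $k\in\K$. Let $T_\eps=\eps^{-1/(4p_0)}$. On $[0,T_\eps]$, convolution with $G$ has norm at most $C\eps^{-1/4}$, by Lemma~\ref{lem:kernel} and~\eqref{eq:easy}. So~\eqref{eq:fixed} is a contraction on a ball of radius $C\eps$, and $\|F-F^\lin\|\le C\eps^{7/4}$ on this interval.

For $t\ge T_\eps$, tameness bounds the weighted low modes of $F$ by $CMT_\eps^{-8p_0}=CM\eps^2$. Those of $F^\lin$ are smaller still. Thus $\|(F-F^\lin)^\lo\|\le C\eps^{7/4}$ on $[0,\infty)$ if $\eps\le M^{-4}$.

Now regard $F^\lo$ as given. By~\eqref{eq:easy}, the high-mode part of~\eqref{eq:fixed} is a contraction on $[0,\infty)$, and its fixed point is within $C\eps^2$ of $(F^\lin)^\hi$. By uniqueness of classical solutions, this fixed point is $F^\hi$. Finally, $g-g^\lin=\cT(F-F^\lin,\mu)+\cT(F,g)$. \qed

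\subsection{Proof of Lemma~\ref{lem:plant}}
The argument is of Holmgren type. On an interval $[t_0,t_1]\subset[0,T]$, the difference quotients solve the linear system
\begin{equation}\label{eq:diff}
\dot g=\dot g(t_0)+\cT(\dot F,\mu+g)+\cT(F^a,\dot g),\qquad \dot F_k(t)=\tfrac ik\dot g_k(t,kt)+(\mathsf C\dot\zeta)_k ,
\end{equation}
together with the linear equation for $\dot\zeta$. For $a=0$, we define the system by putting $F^0=F$.

\paragraph{Step 1: Forward solvability.}
The second equation gives $\|\dot F\|\le C_T(\|\dot g\|+\sup|\dot\zeta|)$, and the sensor signal is bounded by $C\|\dot g\|$. Next, $\|\cT(F^a,\dot g)\|\le C\eps\|\dot g\|$. In $\cT(\dot F,\mu+g)$ we have $|\eta-ks|\le\jb s(|k-\ell|+|\eta-\ell s|)$, and the strong norm of $\mu+g$ absorbs this factor. So this term is at most $C_T(t_1-t_0)\|\dot F\|$.

The system is therefore solved by contraction on intervals of a length depending only on $T$. We obtain solution operators $\Phi^a_{t_1,t_0}$ that are bounded from $|\cdot|_{t_0}$ to $|\cdot|_{t_1}$, uniformly in $a$. It follows that $\|F^a-F\|\le C_{T,\phi}|a|$ on $[0,T]$. Hence $\Phi^a_{T,0}\to\Phi^0_{T,0}$ as $a\to0$ through tame data.

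\paragraph{Step 2: Backward solvability.}
Let $a=0$, and consider the norms $\sum_k\sup_\eta e^{\varrho(|k|+|\eta|)}|\gamma_k(\eta)|+|\zeta|$ with $\frac54\lambda(t_0)\le\varrho\le\frac32\lambda(t_0)$. If $t_1-t_0$ is small, these radii are below the strong radius $2\lambda(t_1)$. The generator of~\eqref{eq:diff} then has norm at most $C_T/(\varrho-\varrho')$ from radius $\varrho$ to radius $\varrho'<\varrho$.

Split the available loss of radius into $j$ equal parts, as in Ovsyannikov's argument. The $j$th term of the Picard series is then at most $(C_T'j(t_1-t_0))^j/j!$ times the norm of the data. So, on intervals of a length depending only on $T$, every band-limited state at time $t_1$ is the image of a state of radius $\frac54\lambda(t_0)$ at time $t_0$. The latter state is a limit of band-limited states in $|\cdot|_{t_0}$.

\paragraph{Step 3: Density.}
We claim that for each $t\le T$, the closure of $\Phi^0_{t,0}(\{\text{packets}\}\times\R^{n_0})$ contains every pair $(\gamma,\zeta)$ with $\gamma$ band-limited.

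At $t=0$, this is the density of the translates of a Gaussian in $C_0(\R)$ with the weight $A_0(k,\cdot)$. Indeed, if a measure in the dual space annihilates all the translates, then its product with the Gaussian has zero Laplace transform, so the measure vanishes. If the claim holds at $t_0$, then Steps 1 and 2 give it at $t_1$. Finitely many steps reach $T$.

The constraints $\dot\zeta(0)=0$ and $\iint\phi=0$ have codimension $n_0+1$. So the closure of the constrained image has codimension at most $n_0+1$ in the closure of the full image. It therefore contains a nonzero pair $(\gamma^*,0)$ from the given space. The convergence in Step 1 yields~\eqref{eq:plant}. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}
After the restart at time $T$, we have
\[
\dot S=S^0\dot g(T)+\cN(\dot F,g)+\cN(F^a,\dot g),\qquad \dot F=G*\dot S+O(\delta').
\]
The last term comes from $\dot\zeta(T)$, has only low modes, and is bounded uniformly in time. On $[T,\infty)$ we have $\|S^0\gamma\|\le C_T|\gamma|_T$, because $\lambda(t)\to0$. We take $\delta'$ so small that the contributions of $\dot\zeta(T)$ and of $\dot g(T)-\gamma^*$ are at most $1/T$.

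\paragraph{Step 1: Removing the high modes.}
Work on $[T,t]$. We have $|\gamma^*|_T+\|\dot F^\lo\|\le Ct^{40K+6}U(t)$. By~\eqref{eq:easy}, \eqref{eq:diff} and Lemma~\ref{lem:bilinear},
\[
\|\dot g\|\le C\big(|\dot g(T)|_T+\|\dot F\|\big),\qquad \|\dot F^\hi\|\le C\|\dot S^\hi\|\le C+C\eps(\|\dot F\|+\|\dot g\|).
\]
So all these norms are at most $Ct^{40K+6}U(t)$. In particular,
\[
\sum_{|k|>K}|k||\dot S_k(t)|\le Ct^{-40}U(t).
\]
Tameness gives $|F^a_\ell(s)|\le CMe^{-(K+1)b(s)}$ for $\ell\in\K$. Hence (W4) shows that, for $k\in\K$,
\[
|\cN_k(\dot F^\hi,g)(t)|+|\cN_k(F^a,\dot g)(t)|\le CMt^{2-40(K+1)}\,t^{40K+6}U(t)=CMt^{-32}U(t).
\]

\paragraph{Step 2: Interactions among low modes.}
For $k,\ell\in\K$ it remains to study
\[
-\int_T^t(t-s)\dot F_\ell(s)g_{k-\ell}(s,\eta)\,ds,\qquad \eta=kt-\ell s,
\]
where $|g_{k-\ell}(s,\eta)|\le C\eps\jb\eta^{-3}$. If $\ell=k$, this is at most $C\eps U(t)$. If $\ell\ne k$, the region $|\eta|>t^{2/3}$ contributes at most $Ct^{-1/3}U(t)$.

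For $\ell\neq k$, the region $|\eta|\le t^{2/3}$ is empty unless $\ell/k>1$. In that case $\ell/k\ge r$, with equality only for $(k,\ell)=\pm(K-1,K)$. In this region $t\le Cs$, so~\eqref{eq:O2} gives
\[
t\,|\dot F_\ell(s)|\le C\,\Omega_{n+1}(rs)\|U\|_n .
\]
If $\ell/k>r$, then $rs\le\vartheta t$ for some $\vartheta=\vartheta(K)<1$. By~\eqref{eq:O1}, the contribution is at most $C\eps\vartheta^q\Omega_{n+1}(t)\|U\|_n$.

If $(k,\ell)=(K-1,K)$, then $\eta=(K-1)(t-rs)$ and $\Omega_{n+1}(rs)\le2\Omega_{n+1}(t)$. Replace $t-s$ by $(r-1)s$, and replace $g_{-1}(s,\eta)$ by $\eps\Gamma(\eta)\varphi((t-rs)/q)$. The integral becomes exactly $\eps J*\mathcal D\dot F_K(t)$. By Lemma~\ref{lem:tame}, the error is at most
\[
C\eps\big(\kappa+\eps^{3/4}+q^{-1}+T^{-1/3}\big)\Omega_{n+1}(t)\|U\|_n .
\]
The pair $(1-K,-K)$ gives the complex conjugate.

We have shown that $\dot S_{K-1}=Z$, $\dot S_{1-K}=\overline Z$ and all other $\dot S_k$ vanish, up to errors of the form~\eqref{eq:R} with an arbitrarily small constant. Since $G$ is causal and $\Omega_{n+1}$ is increasing, Lemma~\ref{lem:kernel} gives~\eqref{eq:R}. \qed

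\subsection{Proof of Lemma~\ref{lem:grow}}
Suppose that $U$ is bounded. Then all norms below are finite. The constants $C$ and $C_j$ do not depend on $n,q,\eps,\delta,T$, and only $C_j$ depends on $j$. The moments of $J$ and the $L^1$ norms of its derivatives are bounded uniformly in $q$. Put $\iota_n=1/\Omega_n(T)$ and
\[
W=G_{K,K-1}*Z+G_{K,1-K}*\overline Z,\qquad\text{so that}\qquad \dot F_K=W+R_K .
\]

\paragraph{Step 1: Three inequalities.}
Since $\Omega_n$ is increasing,~\eqref{eq:Z} gives
\begin{equation}\label{eq:a}
\|U\|_n\le\iota_n+C\|Z\|_n+\|R\|_n .
\end{equation}
Next, $(\mathcal DW)^{(j)}=r^{-j}\mathcal D(W^{(j)})+j\,\partial_t^{j-1}[W(t/r)]$. In the second term, and in $\mathcal DR_K$, we move the derivatives onto $J$. This gives
\begin{equation}\label{eq:b}
\|Z^{(j)}\|_{n+1}\le C_jq^{-j}\iota_{n+1}+\eps\big(Cr^{-j}\|Z^{(j)}\|_n+C_j\|R\|_n+C_jT^{-1}\|Z\|_n\big).
\end{equation}
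Finally, for $s\ge T$ we have $\chi(rs)=0$, so $Z(rs)=\eps\int J(x)(rs-x)\dot F_K(s-x/r)\,dx$. On the support of $J$,
\[
\big|W(s-x/r)-\wt G_{K,K-1}(0)Z(s)-\wt G_{K,1-K}(0)\overline{Z(s)}\big|\le C\jb x\,\Omega_n(s)\|Z'\|_n .
\]
By~\eqref{eq:generic} and $\int\Gamma\ne0$, there is $c_0>0$ such that, for all large $q$,
\begin{equation}\label{eq:c}
|Z(rs)|\ge\eps\,rs\Big[c_0|Z(s)|-C\Omega_n(s)\big(\|Z'\|_n+\|R\|_n+T^{-1}\|Z\|_n\big)\Big].
\end{equation}

\paragraph{Step 2: An invariant cone.}
Let $c_1=c_0/8$. Fix $j\ge2$ so that $Cr^{-j}\le c_1/2$ in~\eqref{eq:b}. Interpolation on intervals of length $L\le T^{2/3}$ gives
\[
\|Z'\|_n\le C_j\big(L^{-1}\|Z\|_n+L^{j-1}\|Z^{(j)}\|_n\big).
\]
Fix $L$ so that $\|Z^{(j)}\|_n\le L^{-j}\|Z\|_n$ implies $C\|Z'\|_n\le c_1\|Z\|_n$ in~\eqref{eq:c}. Take $T$ with $c_1\eps T\ge4r^q$. We claim that for a suitable $C_*$, for $\delta$ small, and for all $n\ge0$,
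\begin{equation}\label{eq:cone}
\iota_n\le2\|Z\|_n,\quad \|R\|_n\le C_*\delta\|Z\|_n,\quad \|Z^{(j)}\|_n\le L^{-j}\|Z\|_n,\quad \|Z\|_n\ge c_1\eps\|Z\|_{n-1}.
\end{equation}

Let $n=0$. We have $\frac34\iota_0\le\|\chi\|_0\le\iota_0$ and $\|R\|_0\le2\delta\|U\|_0$. Also $\|Z-\chi\|_0\le C\eps\|U\|_0$ and $\|(Z-\chi)^{(j)}\|_0\le C_j\eps\|U\|_0$. So~\eqref{eq:a} gives $\|U\|_0\le C\iota_0$, and~\eqref{eq:cone} follows.

Assume~\eqref{eq:cone} for $n$. Pick $s\geq T$ with $|Z(s)|\ge\frac12\Omega_n(s)\|Z\|_n$. If $s\le\tau_{n-1}$, then~\eqref{eq:O3} would give
\[
|Z(s)|/\Omega_n(s)\le r^q\tau_n^{-1}\|Z\|_{n-1}\le\tfrac14\|Z\|_n .
\]
Hence $s>\tau_{n-1}$, and~\eqref{eq:O2} gives $rs\,\Omega_n(s)\ge\frac12\Omega_{n+1}(rs)$. The bracket in~\eqref{eq:c} is at least $\frac14c_0\Omega_n(s)\|Z\|_n$. Therefore $\|Z\|_{n+1}\ge c_1\eps\|Z\|_n$.

By~\eqref{eq:O3}, $\iota_{n+1}\le c_1\eps\,\iota_n\le2\|Z\|_{n+1}$. Then~\eqref{eq:R} and~\eqref{eq:a} give, when $C_*\delta\le1$,
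\[
\|R\|_{n+1}\le\delta\big(C\|Z\|_{n+1}+\|R\|_{n+1}\big),
\]
with $C$ independent of $C_*$. This is the second bound in~\eqref{eq:cone} if $C_*\ge2C$. Lastly,~\eqref{eq:b} gives
\[
\|Z^{(j)}\|_{n+1}\le\big[\tfrac12L^{-j}+C_j(q^{-j}+C_*\delta+T^{-1})\big]\|Z\|_{n+1}\le L^{-j}\|Z\|_{n+1}.
\]
This proves~\eqref{eq:cone}.

\paragraph{Step 3: Contradiction.}
By~\eqref{eq:cone}, $\|Z\|_n\ge\frac12(c_1\eps)^n\iota_0$. On the other hand, $|Z(t)|\le Ct\sup U$, and $t/\Omega_n(t)$ is decreasing. Hence
\[
\|Z\|_n\le CT\iota_n\sup U\le CT\,r^{nq-n^2/2}\sup U .
\]
The two bounds are incompatible as $n\to\infty$. \qed

\section{Proof of results in Section~\ref{sec:pos}}\label{app:pos}

\subsection{Proof of Theorem~\ref{thm:damping}}
In this appendix we set
\[
\delta=\frac1{4K},\qquad \alpha=1+3\delta,\qquad \sigma=8K+40,\qquad \beta=\frac{\delta}{2(K+1)\log2K}.
\]
These choices give
\begin{equation}\label{eq:param}
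\alpha(1-\delta)\ge1+\delta,\qquad K(1-\delta)\ge\alpha(K-1),\qquad e^{(K+1)(b(t)-b(t/2K))}\le C\jb t^\delta .
\end{equation}
Let $\theta(s)=\theta_1(1+\jb s^{-\delta})$, and define
\[
\Sigma=\{t\in\mathbb C\setminus\{0\}:|\arg t|<\theta(|t|)\},\qquad d(t)=|t|\big(\theta(|t|)-|\arg t|\big).
\]
The domain $\Sigma$ contains the segment $(0,t]$ whenever it contains $t$. The function $d$ is Lipschitz and vanishes on $\partial\Sigma$.

We consider fields $F_k(t)$ that are holomorphic in $\Sigma$. We consider continuous profiles $g_k(t,\eta)$, defined for $t\in\Sigma$ and $\eta\in t\R$, such that $t\mapsto g_k(t,\xi t)$ is holomorphic for each real $\xi$. All time integrals are taken along $[0,t]$. Substituting $s=xt$ with $x\in(0,1)$ shows that $\cT$, $\cN$ and convolution with $G$ preserve these classes. Both $h$ and $\mu$ are such profiles, because $t\R\subset\mathcal U$. The weights $b,\lambda,A,B$ are evaluated at $|t|$, so the estimates of Appendix~\ref{app:common} hold on each ray with uniform constants.

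We strengthen the norm on fields to $\|F\|_w=\sum_k\sup_\Sigma w_k|F_k|$, where
\[
w_k(t)=\jb t^6e^{Kb(t)}\jb{d(t)}^{\alpha|k|}\quad(k\in\K),\qquad w_k(t)=B_t(k)\quad(|k|>K).
\]
Then $\|F\|\le C\|F\|_w$ and $\|S^0h\|_w\le C\|h\|_\X$. For $s\in(0,t]$ we have $d(s)\ge|s/t|\,d(t)$. So (W3) gives
\begin{equation}\label{eq:slow}
w_k(t)\le Cw_k(s)e^{\lambda(s)|t-s|/4}\qquad(k\in\K).
\end{equation}

\begin{lemma}[Echo estimate]\label{lem:echo}
$\|\cN(F,g)\|_w\le C\|F\|_w\|g\|$.
\end{lemma}
\begin{lemma}[Filter estimate]\label{lem:filter}
If $\pi$ is linearly stabilizing and high-pass, then $\|G*S\|_w\le C\|S\|_w$.
\end{lemma}

By these lemmas, for small $h$ the map~\eqref{eq:fixed} is a contraction on a ball of radius $C\|h\|_\X$ in $\|\cdot\|_w$. On the positive real axis, its fixed point is the classical solution. Thus $\|F\|_w+\|g\|\le C\|h\|_\X$.

Since $E_k=\frac ikg_k(t,kt)$ and $H=F-E$, both fields are bounded by $C\|h\|_\X e^{-b(t)}$. Since $\jb\eta^{-3}$ is integrable, $\|f(t)-\mu\|_{L^\infty}\le C\|g\|$. Finally, $\|g(t)\|_{H^1}\le C\jb t\|g\|$, and so
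\[
\|\partial_tg\|_{L^2}\le C\jb t\,\|F(t)\|_{L^\infty}\|\mu+g(t)\|_{H^1}\le C\|h\|_\X\jb t^{-4}e^{-b(t)} .
\]
Integrating from $t$ to $\infty$ gives $f_\infty$. As $\beta>0$, we have $e^{-b(t)}\le Ce^{-c\log^2\jb t}$. \qed

\subsection{Proof of Lemma~\ref{lem:echo}}
Lemma~\ref{lem:bilinear} covers the output modes $|k|>K$, and also bounded $|t|$. Fix $k\in\K$ and a ray, and identify points of the ray with their moduli. For large $t$ we must bound
\[
\int_0^t(t-s)\,\frac{w_k(t)}{w_\ell(s)}\,\frac{e^{-\lambda(s)|kt-\ell s|}}{\jb{kt-\ell s}^3}\,ds
\]
uniformly in $\ell$. Note that $\jb{d(t)}^{\alpha|k|}\le Ct^{2K}$. There are four cases.

If $|\ell|>K$, then (W4) and~\eqref{eq:param} bound the integral by $Ct^{2K+8+\delta}e^{-b(t)}\le C$.

If $\ell=k$, then~\eqref{eq:slow} bounds the integrand by $C\jb{t-s}^{-2}$.

If $\ell\in\K\setminus\{k\}$ and $|kt-\ell s|\ge t/2$, then (W3) gives $w_k(t)/w_\ell(s)\le Ct^{2K}e^{\lambda(s)t/4}$. The contribution is at most $Ct^{2K+2}e^{-b(t)/4}\le C$.

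If $\ell\in\K\setminus\{k\}$ and $|kt-\ell s|<t/2$, then $|\ell|\ge|k|+1$ and $\frac1{2K}\le\frac st\le1-\frac1{2K}$. Hence $\theta(s)-\theta(t)\ge ct^{-\delta}$, and so
\[
d(s)\ge c\big(d(t)+t^{1-\delta}\big).
\]
By~\eqref{eq:param}, $w_k(t)/w_\ell(s)\le Ct^{\delta-\alpha(1-\delta)}\le C/t$. This cancels the factor $t-s$, and $\jb{kt-\ell s}^{-3}$ is integrable in $s$. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}
The rows $|\ell|>K$ are covered by~\eqref{eq:easy}. Let $\ell\in\K$. If $|k|\ge|\ell|$, then $w_k\ge c|k|w_\ell$; for $|k|>K$ this uses $e^{b(t)}\ge c\jb t^{2K}$. These columns are handled by Lemma~\ref{lem:kernel} and~\eqref{eq:slow}. The same two facts handle the columns $|k|<|\ell|$ at points where $d(t)\le1$.

It remains to treat $|k|<|\ell|$ and $d(t)>1$. Normalize so that $|S_k|\le1/w_k$. By~\eqref{eq:G}, the high-pass property and $D_k(0)\ne0$, we have $\wt G_{\ell k}(z)=O(z^K)$. So $G_{\ell k}$ annihilates polynomials of degree less than $K$ on $\R_+$. By Cauchy's theorem, it does so on the ray through $t$ as well.

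Let $\varrho=c\,d(t)^{1-\delta}$ with $c$ small. The disc of radius $\varrho$ about $t$ lies in $\Sigma$. On this disc $w_k\asymp w_k(t)$, because $d$ is Lipschitz, $\varrho\le C|t|^{1-\delta}$, and $b'(t)\le C\jb t^{-1}\log(2+|t|)$. Let $\mathsf p$ be the Taylor polynomial of degree $K-1$ of $s\mapsto S_k(t-s)$ at $s=0$. Cauchy's estimates give
\[
|S_k(t-s)-\mathsf p(s)|\le\frac{C(|s|/\varrho)^K}{w_k(t)}\quad\text{for }|s|\le\varrho/2,\qquad |\mathsf p(s)|\le\frac{C\jb s^{K}}{w_k(t)}\quad\text{for all }s .
\]
Subtract $\int G_{\ell k}\,\mathsf p=0$ from the convolution. The region $|s|\le\varrho/2$ contributes at most $C\varrho^{-K}/w_k(t)$. By Lemma~\ref{lem:kernel} and~\eqref{eq:slow}, the rest contributes at most $Ce^{-c\varrho}/w_k(t)$. Using~\eqref{eq:param} and $|\ell|-|k|\le K-1$, we conclude that
\[
|G_{\ell k}*S_k(t)|\le\frac{C\,d(t)^{-K(1-\delta)}}{w_k(t)}\le\frac C{w_\ell(t)} .
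\]
This proves the lemma. \qed

\section{Proof of results in Section~\ref{sec:alg}}\label{app:learn}

\subsection{Proof of Theorem~\ref{thm:learn}(a)}
If~\eqref{eq:hautus} fails at $z_0$, there is $u\ne0$ with $D(z_0)u=0$ and $\mathbf Ou=0$. For any policy,~\eqref{eq:G} holds as an identity of meromorphic functions. It gives $\wt G(z)D(z)u=u$.

Suppose that the decay estimate holds. Differentiating at $h=0$ gives the same estimate for $F^\lin$. Hence $\wt G\,\wt{S^0h}$ is bounded on $\Re z>0$, and by linearity this extends to complex $h$. For $k\in\K$, take the single mode $h_k(\eta)=e^{z_0\eta/k-\eta^2}$. The Laplace transform of $(S^0h)_k$ does not vanish at $z_0$. So column $k$ of $\wt G$ stays bounded as $z\to z_0$ from the right half-plane. Then $u=\wt G(z)D(z)u\to0$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:learn}(b)}
Define the kernel and the limiting loss
\[
\mathcal R_\pi=Q+Q*m-m-P*\mathbf Om,\qquad \mathcal L(\pi)=\sum_{i=1}^{2K}\int_0^\infty\|\mathcal R_\pi(t)e_i\|_{L^2_x}\,dt .
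\]
The Laplace transform of $\mathcal R_\pi$ is $I-\Xi$. Hence $\|I-\Xi(z)\|\le\mathcal L(\pi)$ for $\Re z\ge0$, and every policy with $\mathcal L(\pi)<1$ is linearly stabilizing.

\paragraph{Step 1: The loss can be made small.}
Let $\mathcal A$ be the Banach algebra of Laplace transforms of $\mathbb C\delta_0+L^1(\R_+)$. Its characters are the evaluations at the points of $\{\Re z\ge0\}\cup\{\infty\}$~\cite{HP}. Put $\psi(z)=(z/(1+z))^K$. At each of these points, the matrix
\[
\begin{pmatrix}D\\ \psi\,\mathbf O\,\wt m\end{pmatrix}
\]
is injective. Indeed, $D$ is invertible at $0$ and at $\infty$. At any other point, a null vector $u$ satisfies $Du=0$, hence $\wt mu=-u$ and $\mathbf Ou=0$. Then~\eqref{eq:hautus} gives $u=0$.

The maximal minors of this matrix therefore generate $\mathcal A$ as an ideal. By Cramer's rule, there are matrices $X,Y$ over $\mathcal A$ with $XD+Y\psi\mathbf O\wt m=I$. Working in the basis $(e_i)$ and taking real parts, we may assume that their kernels are real. The choice $\wt Q=\wt mX$ and $\wt P=-\psi\,\wt mY$ gives $\Xi=D-\wt m=I$, that is, $\mathcal R_\pi=0$.

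The kernels of $\wt mX$ and $\wt mY$ lie in $L^1(\R_+)$, where the span of the functions $t^je^{-t}$ is dense. Hence $\min_{\Pi_n}\mathcal L\le\frac14$ for all large $n$.

\paragraph{Step 2: The empirical loss converges.}
In rollout $i$, the total force is exactly $u=\tau^2\mathbf 1_{[0,\tau]}e_i$. We use Lemma~\ref{lem:bilinear} with $\sigma=40$, $\beta=0$ and $\nu=\lambda_0/80$; that lemma does not involve the policy. Since $\|u\|\le C\tau^2$, it gives $\|g-\cT(u,\mu)\|\le C\tau^4$. Evaluating at $\eta=kt$, we find
\[
E^{(i)}=-m*u,\qquad y^{(i)}=-\mathbf Om*u,\qquad H^{(i)}=u+m*u,
\]
up to errors bounded by $C\tau^4\jb t^{-3}$. The residual in $\widehat{\mathcal L}$ is therefore $\mathcal R_\pi*u$, up to an error of norm at most $C_n\tau^4$ in $L^1(\R_+)$.

The function $\tau^{-1}\mathbf 1_{[0,\tau]}$ is an approximate identity, and $\{\mathcal R_\pi:\pi\in\Pi_n\}$ is compact in $L^1$. So $\widehat{\mathcal L}\to\mathcal L$ uniformly on $\Pi_n$ as $\tau\to0$. Once the difference is less than $\frac14$, we have $\min_{\Pi_n}\widehat{\mathcal L}<\frac12$, and $\widehat{\mathcal L}(\pi)\le\frac12$ implies $\mathcal L(\pi)<1$. Such a policy is linearly stabilizing and high-pass, so Theorem~\ref{thm:damping} applies. \qed

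\end{document}
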